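\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newcommand{\be}{\bar{\epsilon}}
\newcommand{\glomo}{\texttt{FedGLOMO}}

\begin{document}
\title{\bf When Local Momentum Slows Global Momentum:\\ The Exact Round Complexity of \glomo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The federated learning algorithm \glomo{} applies variance-reducing momentum at the server and at the clients. With $E=\mathcal{O}(1)$ local steps per round, it reaches $\Ex\|\nabla f(w)\|^2\le\epsilon$ on smooth non-convex losses in $\mathcal{O}(\epsilon^{-1.5})$ rounds. We ask whether the two kinds of momentum interfere as $E$ grows, and show that they do. With the other problem parameters fixed and the best constant step size and momentum, the worst-case number of rounds is
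\[
\Theta\Big(\epsilon^{-1.5}\big(1+\min\{\sqrt{E},\,1/\sqrt{\epsilon E}\}\big)\Big).
\]
This is not monotone in $E$: it rises to $\epsilon^{-1.75}$ at $E=\epsilon^{-0.5}$ and returns to $\epsilon^{-1.5}$ at $E=\epsilon^{-1}$. The cause is the sensitivity of the recursive local update to its starting point. We determine this sensitivity, which grows exponentially once $\eta LE^{3/2}$ is large, even for strongly convex losses. Here $\eta$ is the step size and $L$ the smoothness constant. Replacing local momentum by an SVRG update gives $\mathcal{O}(\epsilon^{-1.5})$ rounds for every $E$. So does plain local SGD when the sample losses are non-negative.
\end{abstract}

\section{Introduction}
In federated learning (FL), a server trains a model $w\in\mathbb{R}^d$ on data that stays with $n$ clients \cite{mcmahan}. If client $i$ holds the distribution $\mathcal{D}_i$, the objective is
\begin{equation}
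f(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad f_i(w)=\Ex_{\xi\sim\mathcal{D}_i}[\ell(\xi,w)].
\end{equation}
In each round, $r$ of the clients take $E$ local steps of size $\eta$ from the server's model and report their displacements, possibly compressed.

Das, Acharya, Hashemi, Sanghavi, Dhillon and Topcu \cite{das} treat this displacement as a generalized gradient and apply \texttt{STORM} \cite{storm} to it. This is the \emph{global momentum} of their algorithm \glomo. It requires each client to make two local runs, from the current and the previous model, and to report their difference. Within each run the client uses the recursive estimator of \texttt{SARAH} and \texttt{SPIDER} \cite{sarah,spider}. This is the \emph{local momentum}.

Global momentum relies on the two runs staying close. The key estimate of \cite[Lemma 9]{das} says that the generalized gradient is $\mathcal{O}(LE)$-Lipschitz if $2\eta LE^2\le1$. It leads to a bound of $\mathcal{O}(E\epsilon^{-1.5})$ rounds, which gets worse with more local work. In the opposite direction, \cite[Remark 4]{das} asks whether $E=\epsilon^{-p}$ local steps could lower the number of rounds to $\epsilon^{-(1.5-p)}$. We study the question behind both statements:
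\begin{center}
\emph{Does reducing variance inside the local runs make it harder to reduce variance across them?}
\end{center}

Our \textbf{contributions} are as follows, where $b$ is the local batch size.

\medskip\noindent\textbf{(a)} We determine the worst-case mean-square Lipschitz constant of the generalized gradient (Theorem~\ref{thm:sens}). It is of order $L(1+\sqrt{E/b})$ while $\eta LE^{3/2}\le\sqrt b$, and it grows exponentially beyond that threshold.

\medskip\noindent\textbf{(b)} We prove a convergence bound for \glomo{} that holds for every $E\ge 2$ and improves the dependence on $E$, $b$ and $r$ in \cite{das} (Theorem~\ref{thm:upper}). It allows compression and arbitrary client heterogeneity.

\medskip\noindent\textbf{(c)} We prove a matching lower bound, on one problem that is hard for all step sizes and momentum parameters at once (Theorem~\ref{thm:lower}). So the rise and fall of the round complexity with $E$ is a property of the algorithm. For \glomo{} with constant parameters, this answers the question of \cite{das} in the negative.

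\medskip\noindent\textbf{(d)} We show that local momentum is responsible. The same server update with SVRG or SGD at the clients needs up to a factor $\epsilon^{-1/4}$ fewer rounds in the worst case (Remark~\ref{rem:fix}).

\section{Related Work}
\textbf{Variance reduction in FL:} The centralized complexity $\epsilon^{-1.5}$ of \cite{spider,storm} is optimal under mean-squared smoothness \cite{arjevani}. Federated methods with this scaling include \texttt{MimeMVR} \cite{mime} and, after \glomo, the methods of \cite{stem,patel,cheng}. These put a global gradient estimate inside the local steps, and several need only $\widetilde{\mathcal{O}}(\epsilon^{-1})$ rounds under full participation. They do not subtract the outputs of two local runs, and our lower bound does not apply to them. For \glomo{} itself we know of no lower bound, and of no upper bound better than that of \cite{das}; see Table~\ref{tb}. Like \cite{das,khaled,wang}, we control heterogeneity through smoothness and a lower bound on the losses.

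\medskip\noindent\textbf{Lower bounds for specific algorithms:} Lower bounds for \texttt{FedAvg} appear in \cite{scaffold,woodworth,glasgow}. From them we borrow the use of two quadratics with different curvatures to create client drift, and of separate coordinates to rule out different step sizes. Giving each noise sample its own coordinate is a device used for SGD in \cite{drori}. The interaction between two estimators that we exploit does not arise in these works.

\medskip\noindent\textbf{Sensitivity of optimizers:} SGD with a small step is non-expansive on smooth convex losses \cite{hardt}, and the stability of SVRG is studied in \cite{lei}. Exponential sensitivity to initialization on convex problems was recently shown for mirror descent \cite{mirror}. The linearized local momentum in our example is a random second-order recursion. The $2/3$ power in its growth rate is familiar from the band edge of the one-dimensional Anderson model \cite{derrida}; our proof is direct.

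\begin{table}[t]\small\centering
\caption{Rounds needed for $\Ex\|\nabla f\|^2\le\epsilon$ under arbitrary heterogeneity, when $q\le r\le n/2$. Here $q$ is the compression variance, and $\be$ and $R$ are defined in \eqref{eq:R}. The last column is the Lipschitz constant of the generalized gradient for $\eta LE\le1/4$. Local SGD requires $\ell\ge0$.}
\label{tb}
\begin{tabular}{@{}lll@{}}\toprule
Method & Rounds & Lipschitz constant\\\midrule
\glomo{} \cite{das} & $\mathcal{O}\big((1+\frac{(1+q)E}{\sqrt r})\be^{-1.5}\big)$ & $\mathcal{O}(LE)$ if $2\eta LE^2\le1$\\[4pt]
\glomo{} (\textbf{this work}) & $\Theta\big((1+\frac{(1+q)R}{r\sqrt b})\be^{-1.5}\big)$ & $\Theta(L+L\sqrt{E/b})$ if $\eta LE^{3/2}\le\sqrt b$\\[4pt]
Local SVRG or SGD (\textbf{this work}) & $\mathcal{O}(\be^{-1.5})$ & $\mathcal{O}(L)$\\\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
Throughout, $E\ge2$, $K$ counts rounds, and $F\ge f(w_0)$. A batch of client $i$ consists of $b$ independent samples from $\mathcal{D}_i$. For a random vector $Y$, let $\rms{Y}=(\Ex\|Y\|^2)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write
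\begin{equation}\label{eq:R}
h=\eta E,\qquad \gamma=\eta LE,\qquad \be=\frac{\epsilon}{LF},\qquad R=\min\Big\{\sqrt E,\ \frac1{\sqrt{\be E}}\Big\}\le\be^{-1/4}.
\end{equation}

\section{\glomo{} and Two Variants}
A \emph{local run} of client $i$ from $w$ sets $\theta_0=w$ and $\theta_{\tau+1}=\theta_\tau-\eta v_\tau$ for $0\le\tau<E$. Let $\widetilde\nabla_\tau(\cdot)$ be the average gradient over a fresh batch drawn at step $\tau$. We consider three rules for $v_\tau$:
\begin{align}
v_\tau&=v_{\tau-1}+\widetilde\nabla_\tau(\theta_\tau)-\widetilde\nabla_\tau(\theta_{\tau-1}),\qquad v_0=\nabla f_i(\theta_0),\tag{M}\\
v_\tau&=\nabla f_i(\theta_0)+\widetilde\nabla_\tau(\theta_\tau)-\widetilde\nabla_\tau(\theta_0),\tag{A}\\
v_\tau&=\widetilde\nabla_\tau(\theta_\tau).\tag{S}
\end{align}
Rule (M) is local momentum, rule (A) is the anchored SVRG update \cite{svrg}, and rule (S) is SGD. The \emph{generalized gradient} is the random vector
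\[
g_i(w)=\frac{w-\theta_E}{h}=\frac1E\sum_{\tau<E}v_\tau .
\]
Algorithm~\ref{alg} with rule (M) is \glomo. As in the proof of \cite[Theorem 1]{das}, the first round is free of noise.

\begin{algorithm}[h]
\caption{Global momentum \cite{das}}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $w_0$, step size $\eta>0$, momentum $\beta\in[0,1]$, compression operator $Q$, a local rule.
\STATE All $n$ clients run from $w_0$ with exact gradients. Set $u_0=\frac hn\sum_i g_i(w_0)$ and $w_1=w_0-u_0$.
\FOR{$k=1,2,\dots$}
\STATE Choose a set $\mathcal{S}_k$ of $r$ clients uniformly at random.
\STATE Each $i\in\mathcal{S}_k$ computes $\Delta_i=hg_i(w_k)$ and $\widehat\Delta_i=hg_i(w_{k-1})$ on the same fresh batches.
\STATE $u_k=\frac\beta r\sum_{i\in\mathcal{S}_k}Q(\Delta_i)+(1-\beta)\big(u_{k-1}+\frac1r\sum_{i\in\mathcal{S}_k}Q(\Delta_i-\widehat\Delta_i)\big)$.
\STATE $w_{k+1}=w_k-u_k$.
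\ENDFOR
\end{algorithmic}
\end{algorithm}

To see why the rule matters, take two runs a distance $\delta$ apart. Under every rule, a batch can perturb the two directions $v_\tau$ by amounts that differ by about $L\delta/\sqrt b$. Under (A) and (S) this perturbation lasts for one step. Under (M) it is stored in $v_\tau$ for the rest of the run. The stored perturbations add up to $L\delta\sqrt{E/b}$ and can push the runs apart, which makes later perturbations larger still.

\section{Main Results}
We use the assumptions of \cite{das}.

\begin{assumption}[\textbf{Smoothness}]\label{as1}
For every $\xi$, the gradient of $\ell(\xi,\cdot)$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[\textbf{Non-negativity}]\label{as2}
$f_i\ge0$ for all $i$. For rule (S) only, we require $\ell\ge0$.
\end{assumption}
\begin{assumption}[\textbf{Compression}]\label{as3}
$\Ex Q(v)=v$ and $\Ex\|Q(v)-v\|^2\le q\|v\|^2$ for all $v$, and calls to $Q$ use independent randomness.
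\end{assumption}
\begin{assumption}[\textbf{Heterogeneity}]\label{as4}
For any $k$, let all clients make independent local runs $\theta^{(i)}_\tau$ from $w_k$ with batch size $b$, and let $\bar\theta_\tau$ be their average. Then $\widetilde e^{(i)}_\tau=\nabla f_i(\theta^{(i)}_\tau)-\nabla f_i(\bar\theta_\tau)$ satisfies $\Ex\|\sum_i\widetilde e^{(i)}_\tau\|^2\le\alpha\sum_i\Ex\|\widetilde e^{(i)}_\tau\|^2$ for all $\tau$.
\end{assumption}
Assumption~\ref{as4} is no restriction when $\alpha=n$. All proofs are in Appendix~\ref{app}.

\begin{theorem}[\textbf{Sensitivity of local momentum}]\label{thm:sens}
Consider rule (M) with $\gamma\le1/4$, and put $\Xi=(\eta^2L^2E^3/b)^{1/3}$.

(i) Let $\Lambda$ be the supremum of $\rms{g_i(w)-g_i(w')}/\|w-w'\|$ over all $w\ne w'$ and all problems satisfying Assumptions~\ref{as1} and~\ref{as2}, where the two runs share their batches. Then
\[
cL\big(1+\sqrt{E/b}\big)e^{c\Xi}\ \le\ \Lambda\ \le\ 4L\big(1+\sqrt{E/b}\big)e^{4\Xi}.
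\]
The lower bound holds in dimension two, with all sample Hessians between $\frac L4I$ and $\frac{3L}4I$.

(ii) For every such problem, whether or not the runs share their batches,
\[
\rms{g_i(w)-g_i(w')}\le2L\|w-w'\|+4\gamma\sqrt{\frac{2Lf_i(w)}{Eb}}.
\]
\end{theorem}

\begin{theorem}[\textbf{Upper bound}]\label{thm:upper}
Suppose Assumptions~\ref{as1}--\ref{as4} hold and $\be\le1$. Define
\[
\rho=\frac1n\Big(\alpha+\frac1{Eb}\Big),\qquad B=\frac{1+q}r+\be^{1/4},\qquad A=\sqrt\rho+B\Big(1+\frac R{\sqrt b}\Big).
\]
Run \glomo{} with $\beta=\be/(720B)$ and $\gamma=c_0\sqrt{\be}/A$, where $c_0$ is a small absolute constant. Then
\[
\frac1K\sum_{k=0}^{K-1}\Ex\|\nabla f(w_k)\|^2\le\epsilon\qquad\text{for}\qquad K=\Big\lceil\frac{18}{\gamma\be}\Big\rceil=\mathcal{O}\big(A\,\be^{-1.5}\big).
\]
With rule (A) or (S), the same statement holds with $R$ replaced by $0$.
\end{theorem}

\begin{theorem}[\textbf{Lower bound}]\label{thm:lower}
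Let $n$ be even, $0\le q\le r\le n/2$, and let $\be$ be at most a small absolute constant. There is a problem satisfying Assumptions~\ref{as1}--\ref{as3}, with $\ell\ge0$, convex $f_i$ and $f(w_0)\le F$, such that for every $\eta>0$ and $\beta\in[0,1]$ the iterates of \glomo{} satisfy
\[
\Ex\|\nabla f(w_k)\|^2>\epsilon\qquad\text{for all}\qquad k\le c\Big(1+\frac{(1+q)R}{r\sqrt b}\Big)\be^{-1.5}.
\]
\end{theorem}

\begin{remark}[\textbf{Exact round complexity}]
Take $\alpha=n$ in Theorem~\ref{thm:upper}. In the range of Theorem~\ref{thm:lower} we have $\rho\le2$, $(1+q)/r\le2$ and $\be^{1/4}R\le1$. So the two bounds match, and the worst-case number of rounds is
\[
\Theta\bigg(\Big(1+\frac{1+q}{r\sqrt b}\min\Big\{\sqrt E,\frac1{\sqrt{\be E}}\Big\}\Big)\be^{-1.5}\bigg).
\]
For fixed $q,r,b$ and $E=\be^{-p}$ with $0<p<1$, this is $\Theta(\be^{-1.5-\min\{p,1-p\}/2})$. Such a choice of $E$ raises the exponent that \cite[Remark 4]{das} hoped to lower. Taking $b\ge E$ always removes the slowdown.
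\end{remark}

\begin{remark}[\textbf{Comparison with the earlier analysis}]
For $r\le n/2$ and $\be\le r^{-4}$, Theorem~\ref{thm:upper} keeps the dependence on $\alpha$ in \cite{das} and replaces the factor $(1+q)E/\sqrt r$ by $(1+q)(1+R/\sqrt b)/r$. Scaling with $1/r$ is known for other methods \cite{patel}; the dependence on $E$ and $b$ is the new part. It comes from bounding the sensitivity in mean square, whereas \cite[Lemma 9]{das} bounds it for every sequence of batches.
\end{remark}

\begin{remark}[\textbf{Local momentum is the cause}]\label{rem:fix}
For $q\le r$, rules (A) and (S) need $\mathcal{O}(\be^{-1.5})$ rounds for every $E$. This includes the problem of Theorem~\ref{thm:lower}, whose sample losses are non-negative. Rule (A) costs the same per step as rule (M). Rule (S) costs half as much and needs no full local gradient after the first round. The estimator (M) has a smaller error bound than (A) at each step, but its errors persist, and the bounds for a whole run are equal (Lemma~\ref{lem:run}).
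\end{remark}

\begin{remark}[\textbf{Limitations}]
Theorem~\ref{thm:lower} concerns the iterates of \glomo{} with constant $\eta$ and $\beta$, which is the setting analyzed in \cite{das}. It does not cover schedules or averaged iterates. The hard problem is high-dimensional, and its sample Hessians vary over the length of one local step. For $q>0$ its compression operator is also chosen adversarially.
\end{remark}

\subsection*{Proof Sketch of Theorems~\ref{thm:upper} and~\ref{thm:lower}:}
Take $L=F=r=b=1$ and $q=0$. Descending a slope of size $\sqrt\epsilon$ takes $1/(\gamma\epsilon)$ rounds, during which consecutive server iterates are $\gamma\sqrt\epsilon$ apart. Client drift forces $\gamma\lesssim\sqrt\epsilon$. In each round, client sampling adds variance $\beta^2$ to the server's gradient estimate. By the two parts of Theorem~\ref{thm:sens}, local momentum adds about
\[
\min\{E\gamma^2\epsilon,\ \gamma^2/E\}=\gamma^2\epsilon R^2 .
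\]
The server retains both for $1/\beta$ rounds. Keeping the total below $\epsilon$ requires $\beta\lesssim\epsilon$ and then $\gamma\lesssim\sqrt\epsilon/R$, which gives $(1+R)\epsilon^{-1.5}$ rounds.

For the lower bound, each sample writes its noise into a coordinate that no other sample touches, so the noise can be tracked exactly. A coordinate with an exponential loss keeps consecutive server iterates apart by an amount that does not depend on $\eta$.

\section{Conclusion}
We determined the round complexity of \glomo{} for every number $E\ge2$ of local steps. Nesting one recursive variance-reduced estimator inside another costs up to a factor $\epsilon^{-1/4}$, because the inner one is sensitive to its starting point. Non-recursive local updates avoid this cost. It remains open whether a step-size schedule can remove it. It would also be useful to analyze the damped local momentum that \cite{das} needed in its heterogeneous experiments.

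\appendix
\begin{center}\textbf{\Large Appendix}\end{center}
\section{Detailed Proofs}\label{app}
\textbf{Notation for the proofs:} For a local run, let
\[
e_\tau=v_\tau-\nabla f_i(\theta_\tau),\qquad S_\tau=\eta\sum_{t<\tau}e_t .
\]
With exact gradients all three rules are gradient descent. We write $\theta^\circ_\tau$ and $g_i^\circ$ for that run. Let $\bar g(w)=\frac1n\sum_i\Ex g_i(w)$ and $G_i(w)=\sqrt{2Lf_i(w)}$.

A non-negative $L$-smooth function $\varphi$ satisfies $\|\nabla\varphi\|^2\le2L\varphi$, so $\|\nabla f_i\|\le G_i$. Consequently $f_i(w')\le f_i(w)+G_i(w)\delta+L\delta^2/2$ for $\delta=\|w-w'\|$, that is, $G_i(w')\le G_i(w)+L\delta$.

\subsection{Proof of Theorem~\ref{thm:sens}}
\begin{proof}
\emph{Upper bound in (i).} Mark the run from $w'$ with primes. Put $\delta=\|w-w'\|$ and $D_\tau=\rms{\theta_\tau-\theta'_\tau}$. The sequence $e_\tau-e'_\tau$ is a martingale starting at $0$. Its increment at step $t$ is the centered average of $b$ conditionally independent copies of
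\[
\big[\nabla\ell(\xi,\theta_t)-\nabla\ell(\xi,\theta'_t)\big]-\big[\nabla\ell(\xi,\theta_{t-1})-\nabla\ell(\xi,\theta'_{t-1})\big].
\]
Therefore
\[
\rms{e_\tau-e'_\tau}^2\le\frac{L^2}b\sum_{t=1}^\tau(D_t+D_{t-1})^2,\qquad D_{\tau+1}\le(1+\eta L)D_\tau+\eta\rms{e_\tau-e'_\tau}.
\]
Let $\lambda=2\eta L+(32\eta^2L^2/b)^{1/3}$. Since $\eta L\le1/8$, we have $\lambda^2\le3$, and hence $\sum_{j\ge0}(1+\lambda)^{-2j}\le2/\lambda$. We show by induction that $D_t\le(1+\lambda)^t\delta$. If this holds for $t\le\tau$, then
\begin{equation}\label{eq:ediff}
\rms{e_\tau-e'_\tau}\le2L\sqrt{\min\{E,2/\lambda\}/b}\;(1+\lambda)^\tau\delta .
\end{equation}
Both $\eta L$ and $\eta L\sqrt{8/(b\lambda)}$ are at most $\lambda/2$, so the claim holds for $\tau+1$. By \eqref{eq:ediff},
\[
\rms{v_\tau-v'_\tau}\le L\big(1+2\sqrt{E/b}\big)e^{\lambda E}\delta .
\]
Average over $\tau$ and use $\lambda E\le\frac12+4\Xi$.

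\medskip\emph{Lower bound in (i).} By scaling, take $L=1$. Let $p=1-\eta/2$, so that $p^E\ge1/2$. Choose a smooth, compactly supported $\psi:\mathbb{R}\to[-1,1]$ with $\psi(p^\tau)=(-1)^\tau$ for $0\le\tau\le E$. For a uniform sign $\xi$, define on $\mathbb{R}^2$
\[
\ell(\xi,(s,y))=\tfrac14(s^2+y^2)+\tfrac\xi8\,\psi(s)\,a^2\big(1-\cos(y/a)\big).
\]
For small $a>0$, the Hessian of the second term has norm at most $1/4$. So the sample Hessians lie between $\frac14I$ and $\frac34I$, and each sample loss has minimum $0$ at the origin.

On the line $y=0$ the second term has zero gradient and a diagonal Hessian. The run from $(1,0)$ is therefore $(p^\tau,0)$ for all batches. Differentiate this run with respect to the initial value of $y$. Let $y_\tau$ be the derivative of its second coordinate, and let $\bar\xi_t$ be the mean sign in batch $t$. Then $y_0=1$ and
\[
y_{\tau+1}=py_\tau-\eta\sum_{t=1}^\tau M_t,\qquad M_t=\tfrac18(-1)^t\,\bar\xi_t\,(y_t+y_{t-1}).
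\]
Solving gives
\[
y_\tau=p^\tau-\eta\sum_{t=1}^{\tau-1}\kappa_{\tau-t}M_t,\qquad \kappa_m=\sum_{l<m}p^l\ge\frac m2\quad(m\le E).
\]
The $M_t$ are martingale differences and the $\kappa_m$ are positive, so $\Ex y_ty_{t-1}\ge0$. Writing $U_t=\Ex y_t^2$, we get $\Ex M_t^2\ge U_t/(64b)$. With $\nu=\eta^2/(256b)$, it follows for $\tau\le E$ that
\begin{equation}\label{eq:volterra}
U_\tau\ge\tfrac14+\operatorname{Var}y_\tau,\qquad \operatorname{Var}y_\tau\ge\nu\sum_{t=1}^{\tau-1}(\tau-t)^2U_t .
\end{equation}

Let $m=\lceil(2/\nu)^{1/3}\rceil\le9E/\Xi$. For $\tau>2m$, keep only the terms with $\tau-2m\le t\le\tau-m$. Since $\nu m^3\ge2$, $U_\tau$ is at least twice the smallest of these $U_t$. By induction,
\[
U_\tau\ge\tfrac14\,2^{\lfloor(\tau-1)/(2m)\rfloor}\ge\tfrac18\,2^{\tau/(2m)}\qquad(1\le\tau\le E).
\]
At least $E/8$ integers $t$ lie in $[E/4,E/2]$. Using them in \eqref{eq:volterra} gives $\operatorname{Var}y_E\ge c\nu E^32^{\Xi/72}$.

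The derivative of the second coordinate of $g_i$ is $(1-y_E)/h$, with mean $(1-p^E)/h\ge1/4$. There are finitely many batch sequences, so difference quotients converge to this derivative in mean square. Thus
\[
\Lambda^2\ge\tfrac1{16}+c\,(E/b)\,2^{\Xi/72}.
\]
This is the claim when $E>b$. When $E\le b$ we have $\Xi\le1$, and the first term suffices.

\medskip\emph{Part (ii).} Compare each run with its exact-gradient version. By Lemma~\ref{lem:run}(iii) and (iv),
\[
\rms{g_i(w)-g_i(w')}\le\tfrac43L\delta+\frac{2\gamma}{\sqrt{Eb}}\big(G_i(w)+G_i(w')\big).
\]
Now use $G_i(w')\le G_i(w)+L\delta$ and $2\gamma\le1/2$.
\end{proof}

\noindent\textbf{Lemma used above and in the proof of Theorem~\ref{thm:upper}:}
\begin{lemma}\label{lem:run}
Let $\gamma\le1/4$ and $G=G_i(w)$. Put $\kappa=\gamma$ for rules (M) and (A), and $\kappa=1$ for rule (S).
\begin{itemize}
\item[(i)] $\rms{v_\tau}\le\frac43G$.
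\item[(ii)] $\Ex e_\tau=0$ and $\rms{S_\tau}\le\frac43h\kappa G/\sqrt{Eb}$.
\item[(iii)] $\rms{g_i(w)-g_i^\circ(w)}\le2\kappa G/\sqrt{Eb}$ and $\|\Ex g_i(w)-g_i^\circ(w)\|\le2\gamma G$.
\item[(iv)] $g_i^\circ$ is $\frac43L$-Lipschitz. Under (A) or (S), $g_i$ is $4L$-Lipschitz for every sequence of batches.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Under each rule, smoothness gives $\rms{v_\tau}\le G+\eta L\sum_{t<\tau}\rms{v_t}$. For (S) this uses $\Ex\|\nabla\ell(\xi,w)\|^2\le2Lf_i(w)$, which holds because $\ell\ge0$. Hence $\max_\tau\rms{v_\tau}\le G/(1-\gamma)$.

(ii) Under (M), $e_\tau$ is a martingale starting at $0$ whose increments have rms norm at most $\frac43\eta LG/\sqrt b$. So $\rms{e_\tau}\le\frac43\gamma G/\sqrt{Eb}$, and the triangle inequality gives the claim. Under (A) and (S), the $e_\tau$ are themselves martingale differences. Their rms norms are at most $L\rms{\theta_\tau-w}/\sqrt b$ and $(G+L\rms{\theta_\tau-w})/\sqrt b$, respectively. By (i), these are at most $\frac43\kappa G/\sqrt b$. Orthogonality gives the claim.

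(iii) We have $\theta_\tau-\theta_\tau^\circ=-S_\tau-\eta\sum_{t<\tau}(\nabla f_i(\theta_t)-\nabla f_i(\theta_t^\circ))$. Hence
\[
\max_\tau\rms{\theta_\tau-\theta^\circ_\tau}\le\tfrac43\max_\tau\rms{S_\tau}\le2h\kappa G/\sqrt{Eb}.
\]
Dividing by $h$ at $\tau=E$ gives the first bound. The second follows from $\Ex g_i-g_i^\circ=\frac1E\sum_{\tau<E}\Ex[\nabla f_i(\theta_\tau)-\nabla f_i(\theta^\circ_\tau)]$.

(iv) Take two runs starting $\delta$ apart, and let $P$ be their largest distance. For gradient descent, $P\le\delta+\gamma P$ and $\|v_\tau-v'_\tau\|\le LP\le\frac43L\delta$. Under (A) or (S), $\|v_\tau-v'_\tau\|\le L(2\delta+P)$. So $P\le\delta+\gamma(2\delta+P)$, which gives $P\le2\delta$ and $\|v_\tau-v'_\tau\|\le4L\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Note that $\gamma\le c_0\le1/4$ and $\beta\le1$. For rules (A) and (S), read $R=0$ below.

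\medskip\emph{Step 1: a common sensitivity bound.} We claim that for all $w,w'$,
\begin{equation}\label{eq:mod}
\Ex\|g_i(w)-g_i(w')\|^2\le\Lambda_1L^2\|w-w'\|^2+\Lambda_2\gamma^2G_i(w)^2,
\end{equation}
with $\Lambda_1\le C(1+R/\sqrt b)^2$ and $\Lambda_2\le32\be R^2/b$. There are three cases.
\begin{itemize}
\item For (A) and (S), Lemma~\ref{lem:run}(iv) gives $\Lambda_1=16$ and $\Lambda_2=0$.
\item For (M) with $E\le\be^{-1/2}$, we have $R=\sqrt E$ and $\Xi^3=\gamma^2R^2/b\le c_0^2\be/B^2\le1$. Theorem~\ref{thm:sens}(i) gives the claim with $\Lambda_2=0$.
\item For (M) with $E>\be^{-1/2}$, Theorem~\ref{thm:sens}(ii) gives $\Lambda_1=8$ and $\Lambda_2=32/(Eb)=32\be R^2/b$.
\end{itemize}
The choice of $\gamma$, together with $B^2\ge\sqrt{\be}$, now yields
\[
B^2\Lambda_1\gamma^2\le Cc_0^2\be,\qquad B^2\Lambda_2\gamma^2\le32c_0^2\be^2,\qquad\rho\gamma^2\le c_0^2\be,\qquad\gamma^3\le c_0^3\be/B.
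\]
Since $\beta=\be/(720B)$, a small enough $c_0$ ensures
\begin{equation}\label{eq:cond}
\beta\ge8B\Lambda_1\gamma^2,\qquad\beta\ge12\gamma^3,\qquad\zeta:=48\rho\gamma^2+12B\beta+\frac{6B\Lambda_2\gamma^2}\beta\le\frac{\be}{20}.
\end{equation}

\emph{Step 2: descent.} Put $m_k=u_k/h$ and
\[
F_k=\Ex f(w_k),\quad N_k=\Ex\|\nabla f(w_k)\|^2,\quad M_k=\Ex\|m_k\|^2,\quad X_k=\Ex\|m_k-\bar g(w_k)\|^2 .
\]
Smoothness gives $F_{k+1}\le F_k-\frac h2N_k-\frac h2(1-\gamma)M_k+\frac h2\Ex\|m_k-\nabla f(w_k)\|^2$. By Lemma~\ref{lem:bias}, the last expectation is at most $3X_k+\frac13N_k+96\gamma^2\rho LF_k$. Therefore
\begin{equation}\label{eq:descent}
F_{k+1}\le F_k-\tfrac h3N_k-\tfrac{3h}8M_k+\tfrac{3h}2X_k+48\gamma^3\rho F_k .
\end{equation}

\emph{Step 3: the server's error.} Let $Y_1,\dots,Y_n$ be independent random vectors, and let $\mathcal{S}$ be an independent uniform set of $r$ clients. The variance of $\frac1r\sum_{i\in\mathcal{S}}Q(Y_i)$ is at most
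\[
\frac1{rn}\sum_i\operatorname{Var}Q(Y_i)+\frac{n-r}{r(n-1)}\cdot\frac1n\sum_i\|\Ex Y_i\|^2\le\frac Bn\sum_i\Ex\|Y_i\|^2 .
\]
Given the past, $m_k-\bar g(w_k)$ has mean $(1-\beta)(m_{k-1}-\bar g(w_{k-1}))$. Apply the variance bound to the two averages in Algorithm~\ref{alg}, using Lemma~\ref{lem:run}(i) for the first and \eqref{eq:mod} for the second. For $k\ge1$ this gives
\[
X_k\le(1-\beta)X_{k-1}+4B(2\beta^2+\Lambda_2\gamma^2)LF_k+2B\Lambda_1\gamma^2M_{k-1}.
\]
Lemma~\ref{lem:run}(iii) gives $X_0\le8\gamma^2LF$. Summing, for any $K'\ge1$,
\begin{equation}\label{eq:sumX}
\beta\sum_{k<K'}X_k\le8\gamma^2LF+4B(2\beta^2+\Lambda_2\gamma^2)L\sum_{k<K'}F_k+2B\Lambda_1\gamma^2\sum_{k<K'}M_k .
\end{equation}

\emph{Step 4: conclusion.} Sum \eqref{eq:descent} and insert \eqref{eq:sumX}. By \eqref{eq:cond}, the terms in $M_k$ can be dropped, and
\[
F_{K'}+\frac h3\sum_{k<K'}N_k\le2F+\gamma\zeta\sum_{k<K'}F_k .
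\]
By induction on $K'$, the right side is at most $2F(1+\gamma\zeta)^{K'}$. Since $K\le19/(\gamma\be)$, we have $\gamma\zeta K\le1$. As $F_K\ge0$, we conclude that $\frac1K\sum_{k<K}N_k\le6eLF/(\gamma K)\le\epsilon$.
\end{proof}

\noindent\textbf{Lemma used in the proof of Theorem~\ref{thm:upper}:}
\begin{lemma}\label{lem:bias}
If $\gamma\le1/4$, then $\rms{\bar g(w_k)-\nabla f(w_k)}\le\frac13\sqrt{N_k}+4\gamma\sqrt{2\rho LF_k}$.
\end{lemma}
\begin{proof}
We follow the decomposition in \cite[Lemmas 2 and 3]{das}. Consider the runs of Assumption~\ref{as4}. Let $\widetilde e_\tau$ and $\bar S_\tau$ be the averages of $\widetilde e_\tau^{(i)}$ and $S^{(i)}_\tau$ over the clients, and put $Z=\frac43\gamma\sqrt{2\rho LF_k}$.

Since $\sum_i\|\theta^{(i)}_\tau-\bar\theta_\tau\|^2\le\sum_i\|\theta^{(i)}_\tau-w_k\|^2$, Assumption~\ref{as4} and Lemma~\ref{lem:run}(i) give $\rms{\widetilde e_\tau}\le Z$. Given $w_k$, the $S_\tau^{(i)}$ are independent and centered, so Lemma~\ref{lem:run}(ii) gives $L\rms{\bar S_\tau}\le Z$. Now
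\[
\bar\theta_\tau-w_k=-\bar S_\tau-\eta\sum_{t<\tau}\big(\nabla f(\bar\theta_t)+\widetilde e_t\big).
\]
Thus $P=L\max_\tau\rms{\bar\theta_\tau-w_k}$ satisfies $P\le Z+\gamma(\sqrt{N_k}+P+Z)$, and so $P\le\frac13\sqrt{N_k}+\frac53Z$. Finally, $\bar g(w_k)=\frac1E\sum_{\tau<E}\Ex[\nabla f(\bar\theta_\tau)+\widetilde e_\tau\mid w_k]$. By Jensen's inequality, the quantity to be bounded is at most $P+Z\le\frac13\sqrt{N_k}+\frac83Z$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
We build a problem whose smoothness $L_0$ and initial loss bound $F_\star$ are absolute constants. The general case follows by replacing $\ell(\xi,w)$ with $\frac F{F_\star}\ell\big(\xi,\sqrt{LF_\star/(L_0F)}\,w\big)$. This rescales the iterates and the step size, and it multiplies $\|\nabla f\|^2$ by $LF/(L_0F_\star)$. The target for the unscaled problem is thus $L_0F_\star\be$. We call it $\epsilon$ in this proof and define $R$ with it, which changes $R$ by at most a constant factor. Put $B_0=(1+q)/r\le2$.

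Fix an integer $K_*\ge1/\epsilon$. We construct a problem with the following property: if $\Ex\|\nabla f(w_K)\|^2\le\epsilon$ for some $\eta$, $\beta$ and $K\le K_*$, then
\begin{equation}\label{eq:goal}
K_*\ge c_1\max\{1,\,B_0R/\sqrt b\}\,\epsilon^{-1.5},
\end{equation}
where $c_1$ is absolute. The theorem follows by taking $K_*$ to be the integer part of half the right side, which is at least $1/\epsilon$ for small $\epsilon$.

\medskip\emph{The problem.} Write $w=(o,z,x,s,p,y)\in\mathbb{R}^5\times\mathbb{R}^D$ with $D=(K_*rEb)^2$, and start at $w_0=0$. Let $\sigma_i=1$ for half of the clients and $\sigma_i=-1$ for the rest. Set
\[
\mu=\sqrt{8\epsilon}\le1,\qquad a=\frac1{32\epsilon K_*E}\le1,\qquad \phi(z)=\begin{cases}e^{-\mu z},&z\ge0,\\1-\mu z,&z<0,\end{cases}
\]
and let $\psi_1(x)=\frac12(x-1)^2$ and $\psi_{-1}(x)=\frac14(x+2)^2$. The client losses are the convex functions
\[
f_i(w)=\tfrac{L_0}2(o-1)^2+\phi(z)+\psi_{\sigma_i}(x)+\tfrac12(s-\sigma_i)^2+\tfrac12p^2+\tfrac12\|y\|^2+a^2 .
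\]

Let $\chi(t)=\sin^2(\pi t)$ on $[0,1]$ and $\chi=0$ elsewhere. Define the random function $X(t)=\sum_{l\in\mathbb{Z}}\varsigma_l\,\chi(t+U-l)$, with independent uniform signs $\varsigma_l$ and an independent $U$ uniform on $[0,1]$. Then $|X|\le1$, $|X'|\le\pi$, and $X'$ is $2\pi^2$-Lipschitz. It has mean zero and covariance
\[
\Ex X(t)X(t+\delta)=\mathcal{C}(\delta):=\int\chi(u)\chi(u+\delta)\,du .
\]
We will use three facts:
\begin{equation}\label{eq:cov}
\mathcal{C}\ge0,\qquad\mathcal{C}(\delta)=0\ \text{ for }|\delta|\ge1,\qquad\mathcal{C}(0)-\mathcal{C}(\delta)\ge c\min\{1,\delta^2\}.
\end{equation}
For the last one, $\mathcal{C}(0)-\mathcal{C}(\delta)=\frac12\int(\chi(u+\delta)-\chi(u))^2du$ is continuous, positive for $\delta\ne0$, and asymptotic to $\frac{\delta^2}2\int(\chi')^2$ as $\delta\to0$.

A sample of client $i$ consists of $\sigma_i$, two independent copies $X,Z$ of this random function, and an independent uniform index $J\in\{1,\dots,D\}$. Its loss is
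\begin{equation}\label{eq:sample}
\ell=f_i(w)+a^2X(s/a)\,Z(z/a)\,\sin(y_J/a).
\end{equation}
This is non-negative and has mean $f_i$. The terms not involving $o$ have a gradient whose Lipschitz constant is bounded independently of $a$ and $D$. We let $L_0\ge2$ be such a bound, so that $\ell$ is $L_0$-smooth. Finally, $Q(v)$ adds $\pm\sqrt q\,\|v\|$, with a uniform sign, to the $p$-coordinate of $v$. This satisfies Assumption~\ref{as3}, and it is the identity when $q=0$.

\medskip\emph{Conditioning.} With probability at least $1/2$, the at most $K_*rEb$ indices $J$ drawn in the first $K_*$ rounds are distinct. This event is independent of the client sets, the functions $X,Z$ and the compression signs. \textbf{From now on we condition on it}, so that our hypothesis gives
\begin{equation}\label{eq:hyp}
\Ex\|\nabla f(w_K)\|^2\le2\epsilon .
\end{equation}
A coordinate $y_j$ stays at zero until the index $j$ is drawn. So each sample is evaluated only at points with $y_J=0$. At such points, the gradient of the last term of \eqref{eq:sample} equals $aX(s/a)Z(z/a)$ in coordinate $y_J$ and vanishes in all others. In particular, $o,z,x,s$ evolve as they would with exact gradients and no compression.

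\medskip\emph{Step 1: the step size is not too small.} All clients agree on $o$ and $z$. By induction on $k$, the server therefore makes exactly $E$ gradient descent steps per round on these coordinates. If $\eta\ge2/L_0$, then $|o_K-1|\ge1$, contradicting \eqref{eq:hyp}. So $\eta<1$.

Let $z^{(t)}$ be the $t$-th gradient descent iterate on $\phi$, and let $P_t=e^{\mu z^{(t)}}$. Then $P_{t+1}=P_te^{\eta\mu^2/P_t}\le P_t+2\eta\mu^2$. Hence
\[
|\phi'(z^{(t)})|\ge\frac{\mu}{1+2\mu^2hK}\qquad(t\le KE).
\]
By \eqref{eq:hyp} this forces $2\mu^2hK\ge1$. It follows that
\begin{equation}\label{eq:step1}
hK\ge\frac1{16\epsilon},\qquad\eta\ge2a,\qquad z^{(t)}-z^{(t-E)}\ge\frac1{4\mu K_*}\quad(E\le t\le KE).
\end{equation}

\emph{Step 2: the step size is not too large.} Let $\pi_1=(1-\eta)^E$, $\pi_2=(1-\eta/2)^E$ and $\bar\pi=(\pi_1+\pi_2)/2$. The average client displacement in coordinate $x$ is the affine function
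\[
\bar\Delta(x)=(1-\bar\pi)x+\tfrac12(1-2\pi_2+\pi_1).
\]
By induction, the $x$-coordinate of $u_k$ has mean $\bar\Delta(\Ex x_k)$. Thus
\[
|\Ex x_K|=\frac{|1-2\pi_2+\pi_1|}2\cdot\frac{1-\bar\pi^K}{1-\bar\pi}.
\]
The mean value theorem gives $\pi_2^2-\pi_1\le E\frac{\eta^2}4(1-\frac\eta2)^{2E-2}\le(1-\pi_2)^2/E$. Since $E\ge2$,
\[
1-2\pi_2+\pi_1=(1-\pi_2)^2-(\pi_2^2-\pi_1)\ge\tfrac12(1-\pi_2)^2 .
\]
In particular $1-\pi_1\le2(1-\pi_2)$, so $1-\bar\pi\le2(1-\pi_2)$. Also $\bar\pi^K\le e^{-hK/2}\le1/2$ by \eqref{eq:step1}. Together these give $|\Ex x_K|\ge(1-\pi_2)/16\ge(1-e^{-h/2})/16$. Since $\partial_xf=\frac34x$, \eqref{eq:hyp} and \eqref{eq:step1} imply for small $\epsilon$ that
\begin{equation}\label{eq:step2}
h\le C\sqrt\epsilon\le\tfrac18,\qquad K\ge c\,\epsilon^{-1.5}.
\end{equation}
This proves the first half of \eqref{eq:goal}.

\medskip\emph{Step 3: the noise retained by the server.} Let $\lambda=1-(1-\eta)^E\in[h/2,h]$. Each of the coordinates $s$, $p$ and $y_j$ obeys a scalar recursion of the form
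\begin{equation}\label{eq:filter}
u_k-\lambda w_k=(1-\beta)(u_{k-1}-\lambda w_{k-1})+\iota_k,\qquad w_{k+1}=w_k-u_k,\qquad w_0=u_0=0,
\end{equation}
with inputs $\iota_k$ identified below. Its solution is
\[
w_K=-\sum_{k=1}^{K-1}H_{K-k}\,\iota_k,\qquad H_m=\sum_{l=0}^{m-1}(1-\beta)^l(1-\lambda)^{m-1-l}.
\]
Put $\Gamma=\lambda^2\sum_{m=1}^{K-1}H_m^2$ and $V=R^2/(b\epsilon K_*^2)$.

For $s$, the input is $\iota_k=-\frac{\beta\lambda}r\sum_{i\in\mathcal{S}_k}\sigma_i$. These inputs are independent and centered, with variance $\beta^2\lambda^2\frac{n-r}{r(n-1)}$. Since $r\le n/2$, we get $\Ex s_K^2\ge\beta^2\Gamma/(2r)$.

For $y_j$, the input can be non-zero only in the round in which some client $i$ draws $j$. There it is the $y_j$-coordinate of $\frac1r(\Delta_i-(1-\beta)\widehat\Delta_i)$. Summing over $j$ and using Lemma~\ref{lem:inject} with $\omega=1-\beta$ gives $\Ex\|y_K\|^2\ge cV\Gamma/r$.

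For $p$, the inputs are the compression errors. They are martingale differences, and
\[
\Ex\iota_k^2=\frac q{r^2}\,\Ex\sum_{i\in\mathcal{S}_k}\Big(\beta^2\|\Delta_i\|^2+(1-\beta)^2\|\Delta_i-\widehat\Delta_i\|^2\Big)\ge\frac{q\lambda^2}r\big(\beta^2+c(1-\beta)^2V\big).
\]
Here we used Lemma~\ref{lem:inject} with $\omega=1$, and $\|\Delta_i\|^2\ge\lambda^2(s_k-\sigma_i)^2$, whose average over the clients is at least $\lambda^2$.

Since $\|\nabla f(w)\|^2\ge s^2+p^2+\|y\|^2$, the three bounds and \eqref{eq:hyp} give
\begin{equation}\label{eq:master}
B_0\,\Gamma\,\big(\beta^2+(1-\beta)^2V\big)\le C\epsilon .
\end{equation}

\emph{Step 4: conclusion.} Suppose first that $\beta\ge\lambda$. Lemma~\ref{lem:gain} gives $\Gamma\ge c\lambda/\beta^2$, so \eqref{eq:master} gives $h\le C\epsilon/B_0$. By \eqref{eq:step1}, $K\ge cB_0\epsilon^{-2}$. This implies the second half of \eqref{eq:goal}, because $R\le\epsilon^{-1/4}$.

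Now suppose that $\beta<\lambda$, so that $1-\beta\ge7/8$. Lemma~\ref{lem:gain} gives $\Gamma\ge cT$ with $T=\min\{1/\beta,K/4\}$. We claim that $T\ge cB_0/\epsilon$. If $T=1/\beta$, this follows from the term $\beta^2$ in \eqref{eq:master}. If $T=K/4$, it follows from \eqref{eq:step2} and $B_0\le2$. The term $V$ in \eqref{eq:master} now gives $B_0^2V\le C\epsilon^2$, that is,
\[
K_*^2\ge c\,\frac{B_0^2R^2}{b\,\epsilon^3}.
\]
This completes the proof of \eqref{eq:goal}.
\end{proof}

\noindent\textbf{Lemmas used in the proof of Theorem~\ref{thm:lower}:} Both are stated under the conditioning above, and they use \eqref{eq:step1} and \eqref{eq:step2}.

\begin{lemma}\label{lem:inject}
Fix a round $1\le k<K$ and $\omega\in[0,1]$. Let $\mathcal{J}_i$ be the set of indices drawn by client $i$ in this round. Then
\[
\Ex\sum_{i\in\mathcal{S}_k}\sum_{j\in\mathcal{J}_i}\big(\Delta_i-\omega\widehat\Delta_i\big)_{y_j}^2\ge c\,r\lambda^2V .
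\]
\end{lemma}
\begin{proof}
For the coordinate $s$, the input in \eqref{eq:filter} satisfies $|\iota_k|\le\beta\lambda$. By induction, the left side of the first equation in \eqref{eq:filter} is at most $\lambda$ in absolute value, and $|s_k|\le1$. Thus $|s_k-s_{k-1}|\le2\lambda\le1/4$.

Call client $i$ \emph{far} if $\sigma_is_k\le0$. In expectation, $\mathcal{S}_k$ contains at least $r/2$ far clients. For a far client, both $s_k$ and $s_{k-1}$ are at distance at least $3/4$ from $\sigma_i$. In both of its runs, every local step therefore changes $s$ by at least $\frac34\eta(1-h)\ge\eta/2\ge a$.

Consider a sample $(X,Z,j)$ drawn by a far client at a step $1\le\tau\le E/2$. Let $W_t$ and $\widehat W_t$ be the values of $X(s/a)Z(z/a)$ at the $t$-th iterates of the two runs. In the first run, the $y_j$-coordinate of $v_\tau$ is $\frac ab(W_\tau-W_{\tau-1})$, and rule (M) multiplies it by $1-\eta$ at each later step. The same holds for the second run. With $\lambda_\tau=1-(1-\eta)^{E-\tau}\ge\lambda/2$ and $Y_t=W_t-\omega\widehat W_t$, we obtain
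\begin{equation}\label{eq:write}
\big(\Delta_i-\omega\widehat\Delta_i\big)_{y_j}=\frac{a\lambda_\tau}b\,(Y_\tau-Y_{\tau-1}).
\end{equation}

Condition on the client sets. This fixes all $s$- and $z$-coordinates, and it does not affect $X$ and $Z$. By \eqref{eq:cov}, $\Ex W_\tau W_{\tau-1}=\Ex\widehat W_\tau\widehat W_{\tau-1}=0$, while $\Ex W_\tau\widehat W_{\tau-1}$ and $\Ex\widehat W_\tau W_{\tau-1}$ are non-negative. Hence $\Ex Y_\tau Y_{\tau-1}\le0$, and so
\[
\Ex(Y_\tau-Y_{\tau-1})^2\ge\Ex Y_\tau^2 .
\]
By \eqref{eq:step1}, the $z$-coordinates of the two runs at step $\tau$ differ by some $\delta\ge1/(4\mu K_*)$. The variables $W_\tau$ and $\widehat W_\tau$ have variance $\mathcal{C}(0)^2$, and their correlation $\varrho$ lies in $[0,\mathcal{C}(\delta/a)/\mathcal{C}(0)]$. Therefore
\[
\Ex Y_\tau^2\ge\mathcal{C}(0)^2(1-\varrho^2)\ge\mathcal{C}(0)^2(1-\varrho)\ge c\min\{1,\delta^2/a^2\}.
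\]
Each far client draws at least $Eb/3$ such samples. By \eqref{eq:write}, its contribution is at least
\[
\frac{c\lambda^2E}b\min\{a^2,\delta^2\}\ge\frac{c\lambda^2}{b\epsilon K_*^2}\min\Big\{\frac1{\epsilon E},\,E\Big\}=c\lambda^2V.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gain}
If $\beta\ge\lambda$, then $\Gamma\ge c\lambda/\beta^2$. If $\beta<\lambda$, then $\Gamma\ge c\min\{1/\beta,K/4\}$, where $1/0=\infty$.
\end{lemma}
\begin{proof}
Let $\nu_-=\min\{\beta,\lambda\}\le1/8$, $\nu_+=\max\{\beta,\lambda\}$ and $T=\min\{1/\nu_-,K/4\}$. By \eqref{eq:step1}, $K\lambda\ge1/(32\epsilon)\ge4$ for small $\epsilon$, so $T\ge1/\lambda\ge8$. Since $H_m$ is symmetric in $\beta$ and $\lambda$,
\[
H_m\ge(1-\nu_-)^{m-1}\,\frac{1-(1-\nu_+)^m}{\nu_+}.
\]
For $T\le m\le2T$ we have $m\nu_-\le2$ and $m\nu_+\ge1$, so $H_m\ge c/\nu_+$. There are at least $T/2$ such integers, all at most $K-1$. Hence $\Gamma\ge c\lambda^2T/\nu_+^2$. If $\beta\ge\lambda$, then $T=1/\lambda$ and $\nu_+=\beta$. If $\beta<\lambda$, then $\nu_+=\lambda$. This gives both claims.
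\end{proof}

\end{document}
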